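\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The least-squares correlation fit in a linear factor model has a randomized approximation scheme for any number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian vector whose variance is spread over many directions has almost deterministic inner products.
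We use this fact to approximate the best volatility-preserving linear factor model.
Given an $N\times N$ correlation matrix, a number of factors $k$ and $\vep>0$, our randomized algorithm returns a correlation matrix of rank at most $k$.
With probability at least $1/2$, its error in the Frobenius norm is at most $1+\vep$ times the smallest possible.
Counting semidefinite programs and spectral decompositions as exact polynomial-time steps, the running time is $f(\vep)N^{O(1)}$.
The function $f$ is doubly exponential in a power of $1/\vep$, but neither $f$ nor the exponent depends on $k$.
A running time polynomial also in $1/\vep$ is impossible unless $\mathrm{NP}=\mathrm{RP}$.
For rational inputs, the scheme extends to indefinite target matrices and to arbitrary bounded linear constraints on the variances.
\end{abstract}

\section{Introduction}

\subsection{Spread-out random vectors}
Consider a Gaussian vector of bounded mean square length whose variance is small in every direction.
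The vector itself is unpredictable, but its length and its inner product with any fixed unit vector are nearly constant.
A random sign is rigid in another way: its square is exactly constant, whatever its mean.

These two facts are useful when a factor model is fitted.
Parts of the best model may be too hard to find.
If the quality of the model depends on those parts only through inner products and squares, random vectors can take their place.

\subsection{Factor models}
A linear factor model writes $N$ return time-series as combinations of $k$ factor time-series.
Its correlation matrix has rank at most $k$.
In risk management and derivative pricing, the model is often required to reproduce each volatility exactly and the correlations as well as possible.
This is the \emph{nearest low-rank correlation matrix problem}.
It arises, e.g., in the calibration of multi-factor interest rate models \citep{grubisic}.

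Without the condition on volatilities, principal component analysis (PCA) solves the problem \citep{eckart}.
Without the condition on the rank, the problem is convex \citep{higham}.
With both conditions it is NP-hard.

\subsection{Choice of factors}
\citet{tanskanen} asked how much the choice of factors matters.
They introduced the random factor model (RFM), whose factors are drawn without reference to the data, and proved that it reproduces each normalized covariance with a typical error of order $k^{-1/2}$.
On equity data, the RFM kept volatilities almost intact, whereas PCA with few factors underestimated them badly and distorted the correlations.
Their article ends with the question of how many factors a generic model needs to reach a given accuracy.

That comparison lacks a third member, the best model for the data at hand.
Both the RFM and PCA can be worse than the best model by an unbounded ratio, even after their volatilities are corrected (Section~3).
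We ask how close to the best model an efficient method can get.

\subsection{Correlation structure and low-rank approximation}
Many numerical methods exist for the nearest low-rank correlation matrix.
They include rescaled PCA and angle parametrizations \citep{rebonato}, Lagrange multipliers \citep{zhangwu}, majorization \citep{pietersz} and optimization on manifolds \citep{grubisic}.
The multipliers can sometimes certify afterwards that a computed point is globally optimal.
These works give no bound, valid for all inputs, on the ratio of the computed error to the optimal one.

Guarantees are known for a \emph{linear} objective on the same set.
\citet{briet} analyze Gaussian rounding, and \citet{mei} bound the value of local optima.
In both cases the loss is a fraction of order $1/k$ of the range of the objective.
A loss measured in this way can far exceed the error of a good factor model.

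Approximation schemes are known for several hard low-rank problems when the rank is \emph{fixed}.
Fitting a sign matrix by a rank-one correlation matrix is correlation clustering with two clusters \citep{giotis}.
Other examples are entrywise $\ell_p$ approximation \citep{ban,anderson} and constrained subspace approximation \citep{bhaskara}.
The running times of these methods grow at least exponentially with $k$.
We know of no earlier approximation scheme for the nearest correlation matrix whose running time is polynomial in $k$.

\subsection{This study}
We show that, for each fixed $\vep$, the smallest Frobenius error can be approximated within the ratio $1+\vep$ in randomized polynomial time, with $k$ part of the input.
No additional factors are used, the volatilities are exact, and nothing is assumed about the spectrum of the correlation matrix.
The dependence on $\vep$ is doubly exponential, so the result is a statement about complexity and not yet a practical method.

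Section~2 defines the problem and the model of computation, and outlines the construction.
Section~3 examines three test matrices on which simpler approaches fail.
Section~4 treats other targets and constraints, and Section~5 contains the discussion.
The theorem is stated in full and proven in Appendix~A.

\section{Volatility-preserving factor model}

\subsection{Notations}
The data matrix $X\in\R^{d\times N}$ holds $d$ observations of $N$ time-series, each with sample mean zero and sample variance one.
Its correlation matrix is $C=X^TX/(d-1)$.
We write $\ip{A}{B}=\tr A^TB$.
The Frobenius norm is $\|A\|$, the operator norm is $\|A\|_{\op}$, and the length of a vector is $|v|$.
The $i$th row of $A$ is $A_i$, and $A\circ B$ is the entrywise product.

Running times refer to the customary idealized model.
Real arithmetic and draws of normal and Bernoulli variables are exact.
A spectral decomposition, or a semidefinite program of polynomial size with a bounded feasible set, counts as an exact polynomial-time step.
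We do not analyze rounding errors.

\subsection{Linear factor models}
A $k$-factor reproduction of $X$ has the form $FL^T$, with factors $F\in\R^{d\times k}$ and loadings $L\in\R^{N\times k}$.
Its covariance matrix is positive semidefinite and has rank at most $k$.
Conversely, let $k<d$, and let $F$ have centered columns with $F^TF=(d-1)I$.
Then the covariance matrix of $FL^T$ is $LL^T$.
Any such $F$ will do, including a random one, so the fit of the correlations is decided by the loadings alone.
Volatilities are preserved when each row of $L$ has length one.
The smallest error is therefore
\begin{equation}\label{eq:opt}
 \opt_k(C)=\min\bigl\{\|C-LL^T\|:\ L\in\R^{N\times k},\ |L_i|=1\text{ for all }i\bigr\}.
\end{equation}

\subsection{Approximation of the best model}

\subsubsection{Accuracy and running time}
Corollary~\ref{cor} gives, for every correlation matrix $C$, every $k$ and every $0<\vep<1$, random loadings $L$ with rows of length one such that
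\begin{equation}\label{eq:main}
 \mathbb{P}\bigl[\,\|C-LL^T\|\le(1+\vep)\,\opt_k(C)\bigr]\ge\tfrac12 .
\end{equation}
They are computed in time $f(\vep)N^{O(1)}$, where $f(\vep)=\exp\exp O(\vep^{-23})$.
Keeping the best of $t$ independent runs lowers the probability of failure to $2^{-t}$.

\subsubsection{Construction}
Measure the eigenvalues of $C$ in units of the optimal error.
There are two cases.

Suppose first that many of the $k$ leading eigenvalues are small.
We solve a convex relaxation, keep the large principal components of its solution, and replace the rest by random factors.
Restoring the volatilities then costs little compared with the optimal error.

Suppose next that only a few of them are small.
Then a single factor can change the error by a constant ratio.
We show that an optimal model is obtained from PCA by two operations: a perturbation of the loadings with small operator norm, and an exchange of $p$ factors for new ones.
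The number $p$ is bounded in terms of $\vep$ alone (Lemma~\ref{lem:form}).

The exchanged factors still have up to $p(N+k)$ unknown coordinates, far too many to enumerate.
We relax them to a Gaussian distribution.
A search of bounded size finds a feasible distribution with small variance in every direction (Lemma~\ref{lem:search}).
Its fluctuation within the span of the exchangeable principal components is sampled as it is.
This barely affects the volatilities, because the rows it touches can absorb the change.
The remaining fluctuation, and the perturbation, are realized by random signs, which have no effect on the planned volatilities.

\subsection{Comparison of factor models}
PCA determines every factor from the data, and the RFM determines none.
The present construction lies between them.
Convex programs determine the means and variances of the loadings, and the rest is left to chance.
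The random signs resemble the coin-flipping projections of \citet{achlioptas}, but here each coin has its own bias and amplitude.

\section{Application to three test matrices}

\subsection{An exact factor structure}
Take two uncorrelated time-series and $k=2$, so that $\opt_k(C)=0$.
In the Gaussian RFM their covariance is a non-zero polynomial in the entries of the random matrix.
It is almost surely different from zero, and rescaling the volatilities does not change this.
Hence the RFM satisfies no bound of the form \eqref{eq:main}.

\subsection{A weak common factor}
Let $C$ be block diagonal, with $k-1$ blocks of three identical series and one block of $n$ series with mutual correlation $1/n$.
PCA assigns one factor to each block.
After rescaling, the $n$ series are perfectly correlated, and the squared error is $n(n-1)(1-1/n)^2$.
If $k$ divides $n$, we can instead assign $n/k$ of these series to each factor.
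The squared error is then at most $n^2/k+6n+1$.
As $n\to\infty$, rescaled PCA thus loses a ratio of at least $\sqrt k$.

\subsection{Three opposed series}
Let $N=3$ and $k=1$, and let all correlations be $-1/2$.
Checking the sign patterns gives $\opt_1(C)^2=11/2$.
The objective of the convex relaxation \eqref{eq:relax} takes the value $9/2$ at $(Y,\Pi,\Theta)=(C,C/3,3C)$.
No rounding that is compared only with this relaxation can therefore prove \eqref{eq:main} for small $\vep$.
This is why the second case of the construction is needed.

\section{Universality}

\subsection{Targets and constraints}
The proof uses neither the positivity of $C$ nor the particular value of the prescribed diagonal.
Theorem~\ref{thm} allows any symmetric target and requires only that $\diag LL^T$ lies in a given polytope.
For rational inputs and fixed $\vep$, the running time is polynomial in the length of the input (Remark~\ref{rem:rational}).

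The theorem thus covers stressed or pairwise estimated correlation matrices, which may be indefinite.
It also covers volatility bands and variance budgets for sectors.
Replacing $C_{ij}$ by $w_iC_{ij}w_j$ and the prescribed diagonal by $(w_i^2)$ gives weighted errors $\sum_{ij}w_i^2w_j^2(C-LL^T)_{ij}^2$ with positive weights $w_i$.

\subsection{Limits}
Arbitrary weights on the individual entries cannot be allowed.
With weights zero and one, it is NP-hard to decide whether the optimal error vanishes, for each fixed $k\ge2$ \citep{nagy}.
Nor can the running time be polynomial in $1/\vep$, unless $\mathrm{NP}=\mathrm{RP}$ (Remark~\ref{rem:hard}).

\section{Discussion}

\subsection{Randomness of factors}
\citet{tanskanen} observed that very different sets of factors can describe a correlation structure about equally well.
The proof makes use of a similar freedom near the optimum.
The algorithm need not locate the optimal loadings.
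As long as every feasible distribution has a direction of large variance, the search can move closer to them.
When it stops, the part that remains unknown can be replaced by noise.

\subsection{Number of factors}
Corollary~\ref{cor} also addresses the question of how many factors are needed.
For a tolerance $\delta$ on the Frobenius error, it gives with probability at least $1/2$ a model with error at most $(1+\vep)\delta$, using no more factors than any volatility-preserving model with error at most $\delta$.

We have not optimized the dependence on $\vep$, and we do not know whether it can be made singly exponential.
The result does not cover the largest entrywise error, or models with a freely fitted specific risk.

\appendix

\section{Accuracy of the approximation scheme}

We prove the following result, in the model of computation of Section~2.1.

\begin{theorem}\label{thm}
Suppose that $C\in\R^{N\times N}$ is symmetric, $1\le k\le N$ and $0<\vep<1$.
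Let $\cD\subset[0,\infty)^N$ be a non-empty polytope given by $n_{\cD}$ linear inequalities, and put
\[
 \opt=\min\bigl\{\|C-LL^T\|:\ L\in\R^{N\times k},\ \diag LL^T\in\cD\bigr\}.
\]
Given bounds $0<\delta_-\le\opt\le\delta_+$, a randomized algorithm computes $L\in\R^{N\times k}$ with the following properties.
\begin{enumerate}
\item Always $\diag LL^T\in\cD$.
\item With probability at least $1/2$, $\|C-LL^T\|\le(1+\vep)\,\opt$.
\item The running time is $f(\vep)\,(N+n_{\cD})^{O(1)}\log(2\delta_+/\delta_-)$, where $f(\vep)=\exp\exp O(\vep^{-23})$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

For correlation matrices, the bounds $\delta_\pm$ are easy to supply.

\begin{corollary}\label{cor}
Let $C$ be an $N\times N$ correlation matrix and $0<\vep<1$.
Each of the following can be computed in time $f(\vep)N^{O(1)}$, with success probability at least $1/2$.
\begin{enumerate}
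\item Given $k$, a correlation matrix $Z$ of rank at most $k$ with $\|C-Z\|\le(1+\vep)\opt_k(C)$.
\item Given $\delta\ge0$, a correlation matrix $Z$ with $\|C-Z\|\le(1+\vep)\delta$ whose rank is at most $\min\{k:\opt_k(C)\le\delta\}$.
\end{enumerate}
\end{corollary}

Throughout, $\lambda_1\ge\dots\ge\lambda_N$ are the positive parts of the eigenvalues of $C$.
The matrix $U\in\R^{N\times k}$ contains $k$ leading orthonormal eigenvectors, and
\[
 \Lambda=\diag(\lambda_1,\dots,\lambda_k),\qquad L^0=U\Lambda^{1/2},\qquad R=C-L^0(L^0)^T .
\]
The Hoffman--Wielandt inequality states that the Euclidean distance between the ordered spectra of two symmetric matrices is at most their Frobenius distance.
It gives $\|R\|\le\opt$.
Also $RL^0=0$.

To \emph{rescale} a row to a given length is to multiply it by a non-negative number; a zero row is replaced by any row of that length.
We will repeatedly use
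\begin{equation}\label{eq:rescale}
 \|B'B'^T-BB^T\|\le2\|B\|_{\op}\|B'-B\|+\|B'-B\|^2 .
\end{equation}

\medskip\noindent{\it Proof of the Corollary:}\ \
The squared row lengths of $L^0$ are $1-R_{ii}$, and they lie between $1-\|R\|$ and $1$.
Rescaling the rows to length one thus changes each entry of $L^0(L^0)^T$ by at most $\|R\|$.
Hence $\|R\|\le\opt_k(C)\le(N+1)\|R\|$.
If $R=0$, return $C$.
Otherwise item~1 is the Theorem with $\cD=\{(1,\dots,1)\}$.
For item~2, run item~1 for $k=1,\dots,N$ and return the first result with error at most $(1+\vep)\delta$.\qed

\medskip\noindent{\it Proof of the Theorem:}\ \
It suffices to reach the ratio $1+O(\vep)$, and we may assume that $1/\vep\ge2$ is an integer.
Try each of the scales $\delta_-(1+\vep)^j$, $j\ge0$, up to $(1+\vep)\delta_+$, dividing $C$ and $\cD$ by it.
At one of these scales $(1+\vep)^{-1}\le\opt\le1$.

We describe a procedure which returns either nothing or loadings with $\diag LL^T\in\cD$.
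If $\opt\le1$, it always returns loadings, and
\begin{equation}\label{eq:goal}
 \E\|C-LL^T\|\le1+O(\vep).
\end{equation}
The algorithm outputs the best result over all scales.
At the right scale, Markov's inequality applied to the non-negative variable $\|C-LL^T\|-\opt$ then proves item~2.

From now on $\opt\le1$, and $Z^*$ is an optimal matrix $LL^T$.
Set
\[
 \rho=\vep^3,\qquad K=\vep^{-2},\qquad M=52/\rho,\qquad \eta=\vep^{20}.
\]
Call an index $a\le k$ \emph{small} if $\lambda_a<\rho$.

\subsection{Many small eigenvalues}

Suppose that there are $m>\rho^{-2}$ small indices.
Find symmetric matrices $Y,\Pi,\Theta$ with
\begin{equation}\label{eq:relax}
\begin{gathered}
 \|C\|^2-2\ip CY+\tr\Theta\le1,\qquad
 \begin{pmatrix}\Theta&Y\\Y&\Pi\end{pmatrix}\succeq0,\\
 Y\succeq0,\qquad \Pi\preceq I,\qquad \tr\Pi\le k,\qquad \diag Y\in\cD .
\end{gathered}
\end{equation}
This is the perspective relaxation of the rank constraint \citep{bertsimas}.
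It is satisfied by $Y=Z^*$, $\Theta=Y^2$ and the projection $\Pi$ onto the range of $Y$.

Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of the $Y$ that was found.
In its eigenbasis, $\Theta_{aa}\Pi_{aa}\ge\mu_a^2$ and $0\le\Pi_{aa}\le1$.
In particular $\|C-Y\|\le1$, and we are done if $Y$ has rank at most $k$.
Otherwise choose $\tau>0$ so that the numbers $s_a=\min(1,\mu_a/\tau)$ sum to $k$.
The same threshold appears in unbiased low-rank approximation \citep{benzing}.
For $\mu_a>0$, the function $\mu_a^2/\pi+\tau^2\pi$ on $(0,1]$ is smallest at $\pi=s_a$.
Since $\tr\Pi\le\sum_as_a$, this gives $\tr\Theta\ge\sum_{\mu_a>0}\mu_a^2/s_a$, and hence
\begin{equation}\label{eq:nu}
 \|C-Y\|^2+\tau^2\nu\le1,\qquad \nu=\sum_as_a(1-s_a).
\end{equation}

We claim that $\tau<4\rho$.
Suppose not, and let $a>k-m$, so that $\lambda_a<\rho\le\tau/4$.
If $s_a\ge1/2$, then $\tau^2s_a\le16(\mu_a-\lambda_a)^2$.
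Otherwise $\tau^2s_a\le2\tau^2s_a(1-s_a)$.
Since $\sum_{a>k-m}s_a\ge m$, the Hoffman--Wielandt inequality and \eqref{eq:nu} give $\tau^2m\le16$.
This contradicts $m>\rho^{-2}$.

Write $Y=Y_1+\tau S$, where $Y_1$ contains the $r$ eigenvalues that are at least $\tau$.
Then $\tr S=k-r\ge1$.
Split $S=\sum_{j=1}^{1/\vep}S_j$, where $S_j$ contains the eigenvalues in $((j-1)\vep,j\vep]$.
Let $n_j$ and $t_j$ be the rank and the trace of $S_j$, and let $k_j=\lfloor t_j\rfloor$.
If $k_j=0$, put $\hat S_j=0$.
Otherwise $n_j\ge2$, and we put
\[
 \hat S_j=\frac{n_j}{k_j}\,S_j^{1/2}\,\Pi^{(j)}S_j^{1/2},
\]
where $\Pi^{(j)}$ is a uniformly random orthogonal projection of rank $k_j$ in the range of $S_j$.
Then $\E\hat S_j=S_j$.
In an orthonormal basis of that range, the second moments are the standard ones:
\[
 \Cov\bigl(\Pi^{(j)}_{ab},\Pi^{(j)}_{a'b'}\bigr)
 =\frac{k_j(n_j-k_j)}{n_j(n_j-1)(n_j+2)}
 \Bigl(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}-\frac2{n_j}\delta_{ab}\delta_{a'b'}\Bigr).
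\]
As $(n_j-1)(n_j+2)\ge n_j^2$, they yield
\begin{equation}\label{eq:haar}
 \E\|\hat S_j-S_j\|^2\le\Bigl(\frac1{k_j}-\frac1{n_j}\Bigr)(t_j^2+t_j)\le t_j-\frac{t_j^2}{n_j}+4,
 \qquad
 \Var\,(\hat S_j)_{ii}\le\frac2{k_j}(S_j)_{ii}^2 .
\end{equation}

With sums over the non-zero eigenvalues $s$ of $S_j$, we have
$t_j-t_j^2/n_j=\sum s(1-s)+\min_\theta\sum(s-\theta)^2$.
Take $\theta=0$ for the first interval, $\theta=1$ for the last, and an endpoint for the others.
Then $(s-\theta)^2\le\vep\min(s,1-s)\le2\vep s(1-s)$.
Thus $\hat S=\sum_j\hat S_j$ satisfies
\[
 \E\|\hat S-\E\hat S\|^2\le(1+2\vep)\nu+4/\vep,\qquad \|S-\E\hat S\|^2\le1/\vep .
\]
Together with \eqref{eq:nu} and $\tau<4\vep^3$, this gives $\E\|C-Y-\tau(\hat S-\E\hat S)\|^2\le1+O(\vep)$, and then
\begin{equation}\label{eq:caseI}
 \E\|C-Y_1-\tau\hat S\|\le1+O(\vep),\qquad \E\|\tau\hat S\|_{\op}=O(1).
\end{equation}

Since $\sum_jk_j\le k-r$, we can write $\tau\hat S=BB^T$ with $B\in\R^{N\times(k-r)}$.
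Rescale its rows to the lengths $(\tau S_{ii})^{1/2}$ and call the result $B'$.
Use the reverse triangle inequality, then $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$ and \eqref{eq:haar}.
An interval with $k_j\ge1$ contributes at most $2t_j/k_j\le4$ to the sum below, and any other contributes $t_j<1$.
Therefore
\[
 \E\|B'-B\|^2\le\tau\sum_j\sum_i\E\Bigl(\sqrt{(\hat S_j)_{ii}}-\sqrt{(S_j)_{ii}}\Bigr)^2\le\frac{4\tau}{\vep}=O(\vep^2).
\]
The matrix $Y_1+B'B'^T$ is positive semidefinite, has rank at most $k$, and has the same diagonal as $Y$.
By \eqref{eq:rescale} and \eqref{eq:caseI} it satisfies \eqref{eq:goal}.

\subsection{Few small eigenvalues: the form of an optimal model}

In the rest of the proof there are at most $\rho^{-2}$ small indices.
Call a column $a\le k$ \emph{strong} if $\lambda_a\ge K$, and \emph{weak} otherwise.
The subscripts $s$ and $w$ select these two blocks of columns, and $k_w$ is the number of weak columns.
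For an integer $1\le p\le k_w$, put $\sigma=(\eta/p)^{1/2}$.
If $k_w=0$, we take $p=\sigma=0$ and $H=0$ below, and omit everything that concerns the weak block.

For $\Delta,y\in\R^{N\times k}$, write $A_s=(L_s^0)^T\Delta_s$ and $A_w=(L_w^0)^T\Delta_w$, and define
\[
 T(\Delta)=L^0\Delta^T+\Delta(L^0)^T,\qquad
 Q(\Delta,y)=2\sum_{i,a}\lambda_ay_{ia}+2\|A_s\|^2+2\|A_w\|^2 .
\]
The function $Q$ is convex.
In general $\|T(\Delta)\|^2=2\sum\lambda_a\Delta_{ia}^2+2\tr[((L^0)^T\Delta)^2]$.
If $U_s^T\Delta_w=0$, then $(L^0)^T\Delta$ is block triangular, and so
\begin{equation}\label{eq:QT}
 Q(\Delta,\Delta\circ\Delta)=\|T(\Delta)\|^2+\|A_s-A_s^T\|^2+\|A_w-A_w^T\|^2 .
\end{equation}
Next, suppose that $\|\Delta_w\|_{\op}\le\sigma$, and that $H$ is symmetric of rank at most $2p$ with $HU_s=0$.
Since $RL^0=0$,
\begin{equation}\label{eq:cross}
 |\ip{T(\Delta)}{H-R}|=2|\ip{\Delta_w(L^0_w)^T}{H}|\le2\sigma\sqrt K\sqrt{2p}\,\|H\|\le\vep\|H\| .
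\end{equation}

\begin{lemma}\label{lem:form}
There are $p\le\min(k_w,\lceil e^{M/\eta}\rceil)$, $\Delta\in\R^{N\times k}$, $W\in\R^{N\times p}$ and $\Gamma\in\R^{k_w\times p}$ with $\Gamma^T\Gamma=I$ such that, with $P=L_w^0\Gamma$ and $H=WW^T-PP^T$:
\begin{enumerate}
\item $Z^*=(L^0+\Delta)(L^0+\Delta)^T+H$, and $(L^0_w+\Delta_w)(L^0_w+\Delta_w)^T+H\succeq0$.
\item $U_s^T\Delta_w=0$ and $U_s^TW=0$.
\item $\|\Delta_s\|^2\le10/K$, $\ \|\Delta_w\|^2+\|W-P\|^2\le M$ and $\|\Delta_w\|_{\op}\le\sigma$.
\item $Q(\Delta,\Delta\circ\Delta)+\|H-R\|^2\le1+O(\vep)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first recall a Procrustes estimate, a form of which appears in \citet{tu}.
Let $B^T(B+D)$ be symmetric and positive semidefinite.
With $A=B^TD$ and $S=D^TD$,
\[
 \|(B+D)(B+D)^T-BB^T\|^2=2\ip{B^TB}{S}+2\|A\|^2+4\ip AS+\|S\|^2 .
\]
Subtract $\frac32\ip{B^TB+A}{S}\ge0$ and use $2\|A\|^2+\frac52\ip AS\ge-\frac{25}{32}\|S\|^2$.
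This gives
\begin{equation}\label{eq:procrustes}
 \ip{B^TB}{S}+\|S\|^2\le5\,\|(B+D)(B+D)^T-BB^T\|^2 .
\end{equation}

Write $Z^*=L^*(L^*)^T$ with $L^*\in\R^{N\times k}$.
The kernel of $U_s^TL^*$ has dimension at least $k_w$.
After an orthogonal transformation of the columns we may thus assume $U_s^TL^*_w=0$.
Further orthogonal transformations within the two blocks make $(L_s^0)^TL^*_s$ and $(L_w^0)^TL^*_w$ symmetric and positive semidefinite.
Put $\Delta_s=L_s^*-L_s^0$ and $D=L_w^*-L_w^0$.

Split $\R^N$ into the range of $U_s$ and its complement, indexed by $1$ and $2$.
Since $\|Z^*-C\|\le1$, we have $Z^*_{11}\succeq(K-1)I$ and $\|Z^*_{21}\|\le1$.
The matrix $L_s^*(L_s^*)^T$ agrees with $Z^*$ outside the $22$ block.
In that block it equals $Z^*_{21}(Z^*_{11})^{-1}Z^*_{12}$, which has norm at most $1$.
Using also $\|R\|\le1$, we obtain
\[
 \|L_s^*(L_s^*)^T-L_s^0(L_s^0)^T\|^2\le2,\qquad \|L_w^*(L_w^*)^T-L_w^0(L_w^0)^T\|\le3 .
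\]
For the strong block, \eqref{eq:procrustes} gives $\|\Delta_s\|^2\le10/K$.
For the weak block it gives $\sum_{a\text{ weak}}\lambda_aS_{aa}+\|S\|^2\le45$, where $S=D^TD$.
The small indices contribute at most $\|S\|/\rho$ to $\tr S$, and the others at most $45/\rho$.
Hence $\|D\|^2\le M$.

Let $\gamma_1\ge\gamma_2\ge\dots$ be the singular values of $D$, continued by zeros.
Take the smallest $p\ge1$ with $\gamma_{p+1}^2\le\eta/p$.
Then $p\le k_w$, and $M\ge\eta\sum_{j<p}1/j\ge\eta\log p$.
Let $\Gamma$ consist of $p$ leading right singular vectors of $D$, and put
\[
 \Delta_w=D(I-\Gamma\Gamma^T),\qquad W=L_w^*\Gamma=P+D\Gamma .
\]
Items 2 and 3 follow.
Since $L_w^0+\Delta_w=L_w^*(I-\Gamma\Gamma^T)+P\Gamma^T$, the second matrix in item~1 is $L_w^*(L_w^*)^T$.
This proves item~1.

For item~4, note that $Z^*-C=T(\Delta)+(H-R)+\Delta\Delta^T$ and $\|\Delta\Delta^T\|\le10/K+\sigma\sqrt M=O(\vep)$.
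By \eqref{eq:cross} and $\|H\|\le\|H-R\|+1$, it follows that
\[
 \|T(\Delta)\|^2+\|H-R\|^2\le1+O(\vep).
\]
The matrix $A_s$ is symmetric.
The matrix $A_w$ is the sum of the symmetric matrix $(I-\Gamma\Gamma^T)(L_w^0)^TD(I-\Gamma\Gamma^T)$ and of $\Gamma P^T\Delta_w$, which has norm at most $\sqrt{pK}\sigma\le\vep$.
Now apply \eqref{eq:QT}.
\end{proof}

\subsection{A convex program and a bounded search}

The procedure tries every $p$ allowed by Lemma~\ref{lem:form}.
Put $b=p+2M+2pK$ and $\zeta=(\vep/p)^{c}$.
We write $O_*(\cdot)$ for a bound whose implied constant is at most $(p/\vep)^{O(1)}$, with an exponent that does not depend on $c$.
The absolute constant $c$ is chosen so large that each of the finitely many quantities $O_*(\sqrt\zeta)$ and $O_*(\zeta)$ below is at most $\vep^{18}$.

For a symmetric $2p\times2p$ matrix $G$ with blocks of size $p$, let
$\Phi(G)=\|G_{11}\|^2-2\|G_{12}\|^2+\|G_{22}\|^2$.
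Then
\[
 \|WW^T-PP^T\|^2=\Phi\bigl([W\ P]^T[W\ P]\bigr).
\]
The procedure also tries every symmetric $G$ whose entries are multiples of $\zeta/(2p)$ of modulus at most $b$.

For given $p$ and $G$, the unknowns are two matrices $\bar\Delta,y\in\R^{N\times k}$ and a possibly degenerate Gaussian distribution of the vector $x=(\Gamma,W)\in\R^{k_w\times p}\times\R^{N\times p}$.
The distribution is represented by $\E x$ and $\E xx^T$, subject to $\E xx^T\succeq\E x\,\E x^T$.
Put $P=L_w^0\Gamma$ and
\[
 q_{ia}=(L^0_{ia})^2+2L^0_{ia}\bar\Delta_{ia}+y_{ia},\qquad
 n_i=\sum_{a\text{ weak}}q_{ia}+\E\bigl(|W_i|^2-|P_i|^2\bigr).
\]
We impose the following constraints.
\begin{enumerate}
\item[(a)] $y_{ia}\ge\bar\Delta_{ia}^2$, $\ U_s^T\bar\Delta_w=0$ and $\|\bar\Delta_w\|_{\op}\le\sigma$.
The entries of $y_s$ sum to at most $10/K$, and those of $y_w$ to at most $M$.
Each row sum and each column sum of $y_w$ is at most $\sigma^2$.
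\item[(b)] $\E\,\Gamma^T\Gamma=I$, $\ U_s^T\E W=0$, $\ \E\|W-P\|^2\le M$ and $\bigl\|\E[W\ P]^T[W\ P]-G\bigr\|\le\zeta$.
\item[(c)] $n_i\ge0$ for all $i$, and $\bigl(n_i+\sum_{a\text{ strong}}q_{ia}\bigr)_{i\le N}\in\cD$.
\item[(d)] $Q(\bar\Delta,y)+\Phi(G)-2\,\E\ip{R}{WW^T}+\|R\|^2\le1+c_0\vep$.
\end{enumerate}
They define a compact convex set with a semidefinite description of polynomial size, and they imply $\E|x|^2\le b$.
Choose the absolute constant $c_0$ large enough, as dictated by item~4 of Lemma~\ref{lem:form}.
Then, for some $p$ and $G$, the set contains the point given by that lemma: $\bar\Delta=\Delta$, $y=\Delta\circ\Delta$ and a point mass at $(\Gamma,W)$.

The next lemma makes the variance small.
It is an energy-increment argument in the spirit of \citet{frieze}, and it plays the role that conditioning plays in global correlation rounding \citep{barak}.

\begin{lemma}\label{lem:search}
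Suppose that the feasible set contains an element whose distribution is a point mass.
Then $\exp((b/\zeta)^{O(1)})$ semidefinite programs and spectral decompositions suffice to find a feasible element with $\Cov(x)\preceq\zeta I$.
\end{lemma}

\begin{proof}
Let the point mass be at $x^*$.
For a fixed center $g$, the matrix $Y=\E(x-g)(x-g)^T$ is affine in the unknowns.
Minimize $\|Y\|$ over the feasible set.
Since $\Cov(x)\preceq Y$, we are done if $\|Y\|\le\zeta$.
Otherwise put $v=x^*-g$.
The matrix $vv^T$ is an attainable value of $Y$, so minimality gives $v^TYv\ge\|Y\|^2>\zeta^2$.

Assume that $|v|^2\le b$, which holds for $g=0$.
Then $|g|\le2\sqrt b$ and $\tr Y\le9b$.
The eigenvalues of $Y$ below $\zeta^2/(2b)$ contribute at most $\zeta^2/2$ to $v^TYv$.
There are at most $J=\lceil18b^2/\zeta^2\rceil$ other eigenvalues.
One of their orthonormal eigenvectors $u$ therefore satisfies
\[
 \ip uv^2\ge\alpha^2,\qquad\text{where }\ \alpha^2=\zeta^2/(18b).
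\]
Replacing $g$ by one of $g\pm\alpha u$ reduces $|v|^2$ by at least $\alpha^2$.

Start from $g=0$ and explore, to depth $J$, the tree whose branches are these moves along the $J$ leading eigenvectors (or all of them, if there are fewer).
Since $|v|^2$ cannot become negative, some node has $\|Y\|\le\zeta$.
The tree has at most $(2J)^{J+1}$ nodes.
\end{proof}

Run this search for all $p$ and $G$.
If nothing is found, return nothing; this does not happen when $\opt\le1$.
Otherwise fix any feasible element with $\Cov(x)\preceq\zeta I$.
The total number of programs is $\exp\exp O(M/\eta)=\exp\exp O(\vep^{-23})$.
The remaining steps take polynomial time, so item~3 of the Theorem follows.

\subsection{Random selection of the loadings}

Both selections use the same elementary fact.
If $q\ge t^2$, there is a random variable with values $\pm\sqrt q$, mean $t$ and variance $q-t^2$.

\paragraph{The exchanged factors.}
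Draw $(\Gamma,W)$ from the Gaussian distribution.
Put $\bar W=\E W$ and $\bar P=\E P$, and write
\[
 W=\bar W+W^{\parallel}+W^{\perp},\qquad W^{\parallel}=U_wU_w^T(W-\bar W).
\]
The covariance matrix $\Sigma_i$ of the row $W_i^\perp$ satisfies $\Sigma_i\preceq\zeta I$.
Apply the elementary fact independently to the coordinates in an eigenbasis of $\Sigma_i$.
This gives a centered row $\chi_i$ with covariance $\Sigma_i$ such that, surely,
\begin{equation}\label{eq:sphere}
 |\bar W_i+\chi_i|^2=|\bar W_i|^2+\tr\Sigma_i .
\end{equation}
Draw these rows independently of each other and of $x$, and put
\[
 \hat W=\bar W+W^\parallel+\chi,\qquad H=\hat W\hat W^T-PP^T .
\]

The columns of $W^\perp$ are orthogonal to those of $W^\parallel$ and $P$.
Hence $[\hat W\ P]$ and $[W\ P]$ have the same expected Gram matrix.
We check that the Gram matrices of $[\hat W\ P]$ and $\Gamma$ are concentrated.
The terms without $\chi$ are quadratic polynomials in $x$ whose gradients have mean square $O_*(1)$.
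By the Gaussian Poincar\'e inequality $\Var\varphi(x)\le\zeta\,\E|\nabla\varphi(x)|^2$, their variances are $O_*(\zeta)$.
The terms linear in $\chi$ have variance $O_*(\zeta)$ by independence and $\Sigma_i\preceq\zeta I$.
Finally, \eqref{eq:sphere} gives $|\chi_i|^2=\tr\Sigma_i-2\ip{\bar W_i}{\chi_i}$, so that
\[
 \E\|\chi^T\chi-\E\chi^T\chi\|^2\le\sum_i\E|\chi_i|^4\le\sum_i\bigl((\tr\Sigma_i)^2+4\zeta|\bar W_i|^2\bigr)=O_*(\zeta).
\]
By (b) we conclude that
\begin{equation}\label{eq:gram}
 \E\|H\|^2=\Phi(G)+O_*(\sqrt\zeta),\qquad \E\|\Gamma^T\Gamma-I\|^2=O_*(\zeta),\qquad \E\|\hat W-P\|^2\le M .
\end{equation}

Let $A$ be any of $W-\bar W$, $W^\parallel$, $\chi$ and $P-\bar P$.
The positive semidefinite matrix $\E AA^T$ has trace $O_*(1)$ and operator norm $O_*(\zeta)$, so its Frobenius norm is $O_*(\sqrt\zeta)$.
Up to errors of this size, $\E WW^T$ equals $\bar W\bar W^T$, and $\E H$ equals $\bar H=\bar W\bar W^T-\bar P\bar P^T$.
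Since $R\bar P=0$, constraint (d) now gives
\begin{equation}\label{eq:budget}
 Q(\bar\Delta,y)+\E\|H-R\|^2\le1+O(\vep).
\end{equation}
In particular $\sum\lambda_ay_{ia}$ and $\|\bar H\|$ are $O(1)$, and by \eqref{eq:QT} so is $\|T(\bar\Delta)\|$.
The matrix $\bar H$ has rank at most $2p$ and satisfies $\bar HU_s=0$.
Thus \eqref{eq:cross} yields
\begin{equation}\label{eq:cross2}
 |\ip{T(\bar\Delta)}{\E H-R}|=O(\vep).
\end{equation}

\paragraph{The perturbation.}
Put $t_{ia}=L^0_{ia}+\bar\Delta_{ia}$, so that $q_{ia}-t_{ia}^2=y_{ia}-\bar\Delta_{ia}^2\ge0$.
Call the entry $(i,a)$ \emph{heavy} if $U_{ia}^2>\vep^2$, and \emph{light} otherwise.
Define $V\in\R^{N\times k}$ by $V_{ia}=\pm\sqrt{q_{ia}}$.
A heavy entry takes the sign of $L^0_{ia}$, with the plus sign if $L^0_{ia}=0$.
A light entry takes a random sign, independent of everything else, such that $\E V_{ia}=t_{ia}$.
Write
\[
 \hat\Delta=V-L^0=\bar\Delta+\xi+\Omega .
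\]
Here $\xi$ is centered and supported on the light entries, where its variances are $y_{ia}-\bar\Delta_{ia}^2$.
The matrix $\Omega$ is deterministic and supported on the heavy entries.

For a light entry, $\E\hat\Delta_{ia}^2=y_{ia}$.
For a heavy entry, $\hat\Delta_{ia}^2\le y_{ia}$, because $q_{ia}$ lies between the numbers $(|L^0_{ia}|\pm\sqrt{y_{ia}})^2$.
Consequently
\begin{equation}\label{eq:size}
 \E\|\hat\Delta_s\|^2\le10/K,\qquad \E\|\hat\Delta_w\|^2\le M,\qquad \Omega_{ia}^2\le4y_{ia}.
\end{equation}
Expanding $V_{ia}^2=q_{ia}$ at a heavy entry gives $2L^0_{ia}\Omega_{ia}=y_{ia}-\hat\Delta_{ia}^2\in[0,y_{ia}]$.
Hence $4\lambda_a\Omega_{ia}^2\le y_{ia}^2/\vep^2$, and
\begin{equation}\label{eq:Omega}
 \|T(\Omega)\|^2\le4\sum\lambda_a\Omega_{ia}^2\le\vep^{-2}\bigl((10/K)^2+\sigma^2M\bigr)=O(\vep^2).
\end{equation}
Each row has at most $\vep^{-2}$ heavy entries, and each column of $\Omega_w$ has length at most $2\sigma$.
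The Cauchy--Schwarz inequality in each row gives $\|\Omega_w\|_{\op}\le2\sigma/\vep$.
Therefore
\begin{equation}\label{eq:meanop}
 \|\E\hat\Delta_w\|_{\op}\le3\sigma/\vep .
\end{equation}

We next bound the quadratic term $\hat\Delta\hat\Delta^T$.
At a light weak entry, $\xi_{ia}^2+2t_{ia}\xi_{ia}$ is constant.
Thus $\Var(\xi_{ia}^2)\le4t_{ia}^2y_{ia}\le8(\vep^2\lambda_a+\sigma^2)y_{ia}$.
With $a,a'$ ranging over the weak columns, independence gives
\[
 \E\|\xi_w^T\xi_w\|^2\le\sum_i\sum_{a\ne a'}y_{ia}y_{ia'}+\sum_a\Bigl(\sum_iy_{ia}\Bigr)^2+\sum_{i,a}\Var(\xi_{ia}^2)
 \le10\sigma^2M+8\vep^2\sum_{i,a}\lambda_ay_{ia}=O(\vep^2).
\]
The map $A\mapsto\|AA^T\|^{1/2}=\|A^TA\|^{1/2}$ is the Schatten $4$-norm.
Its triangle inequality, \eqref{eq:size} and \eqref{eq:meanop} show that
\begin{equation}\label{eq:quad}
 \E\|\hat\Delta\hat\Delta^T\|\le10/K+2(3\sigma/\vep)\sqrt M+2\,\E\|\xi_w^T\xi_w\|=O(\vep).
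\end{equation}

For the linear term, note that $T$ maps the matrix unit at $(i,a)$ to a matrix of squared norm $2\lambda_a(1+U_{ia}^2)$.
By independence and \eqref{eq:QT},
\[
 \E\|T(\bar\Delta+\xi)\|^2\le\|T(\bar\Delta)\|^2+2(1+\vep^2)\sum\lambda_a(y_{ia}-\bar\Delta_{ia}^2)\le(1+\vep^2)\,Q(\bar\Delta,y).
\]
Since $\xi$ and $H$ are independent, \eqref{eq:budget} and \eqref{eq:cross2} imply $\E\|T(\bar\Delta+\xi)+H-R\|^2\le1+O(\vep)$.
Finally, $VV^T-C=T(\hat\Delta)+\hat\Delta\hat\Delta^T-R$.
Adding the errors \eqref{eq:Omega} and \eqref{eq:quad}, we arrive at
\begin{equation}\label{eq:ideal}
 \E\|VV^T+H-C\|\le1+O(\vep).
\end{equation}
If $k_w=0$, then $L=V$ is feasible by (c), and \eqref{eq:goal} is proven.

\subsection{Restoring the rank and the diagonal}

Let $\hat\Gamma$ be obtained from $\Gamma$ by replacing its $p$ singular values by ones.
It has orthonormal columns, and $\|\hat\Gamma-\Gamma\|\le\|\Gamma^T\Gamma-I\|$.
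We carry out the exchange of factors by defining
\[
 B=V_w(I-\hat\Gamma\hat\Gamma^T)+\hat W\hat\Gamma^T\in\R^{N\times k_w}.
\]
Put $\hat P=L_w^0\hat\Gamma$ and $\Psi=\hat\Delta_w\hat\Gamma$.
Then $V_w\hat\Gamma=\hat P+\Psi$, and
\begin{equation}\label{eq:BB}
 BB^T=V_wV_w^T+H+\bigl[PP^T-\hat P\hat P^T\bigr]+\bigl[\hat P\hat P^T-(\hat P+\Psi)(\hat P+\Psi)^T\bigr].
\end{equation}
The first bracket has trace norm at most $\|P-\hat P\|(\|P\|+\|\hat P\|)$.
By \eqref{eq:gram}, the expectation of this bound is $O_*(\sqrt\zeta)$.
The second bracket has Frobenius norm at most $2\sqrt K\|\Psi\|+\|\Psi\|^2$.
Since $\xi$ is independent of $\hat\Gamma$, the bound \eqref{eq:meanop} and the column sums in (a) give
\[
 \E\|\Psi\|^2\le p\bigl(9\sigma^2/\vep^2+\sigma^2\bigr)=O(\vep^{18}).
\]
Thus \eqref{eq:ideal} implies
\begin{equation}\label{eq:almost}
 \E\|V_sV_s^T+BB^T-C\|\le1+O(\vep).
\end{equation}
Moreover, $B-L_w^0=\hat\Delta_w(I-\hat\Gamma\hat\Gamma^T)+(\hat W-\hat P)\hat\Gamma^T$.
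By \eqref{eq:gram} and \eqref{eq:size},
\begin{equation}\label{eq:Bsize}
 \E\|B-L_w^0\|^2=O(\vep^{-3}),\qquad \E\|B\|_{\op}^2=O(\vep^{-3}).
\end{equation}

It remains to compare $|B_i|^2$ with its planned value $n_i$.
Let $l_i$ and $u_i$ be the rows of $L^0_w$ and $U_w$, and put $\tilde P=P-\bar P$.
By \eqref{eq:sphere}, the number $\theta_i=(V_wV_w^T+H)_{ii}-n_i$ equals
\begin{align*}
 \theta_i={}&2\ip{\bar W_i+\chi_i}{W_i^\parallel}+|W_i^\parallel|^2-2\,\E\ip{W_i^\perp}{W_i^\parallel}-\E|W_i^\parallel|^2\\
 &-2\ip{\bar P_i}{\tilde P_i}-|\tilde P_i|^2+\E|\tilde P_i|^2 .
\end{align*}
Every term has a factor $W_i^\parallel$ or $\tilde P_i$.
These are centered Gaussian vectors with $L^4$ norm $O_*(\sqrt\zeta\,|u_i|)$.
The other factor has $L^4$ norm $O(\sqrt{\beta_i})$, where
\[
 \beta_i=|\bar W_i|^2+\tr\Sigma_i+\E|W_i^\parallel|^2+\E|P_i|^2,\qquad \sum_i\beta_i=O_*(1).
\]
Hence $|\theta_i|=|u_i|\,\omega_i$ for a non-negative random vector $\omega$ with $\E|\omega|^2=O_*(\zeta)$.
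Further, $|u_i|\le|l_i|/\sqrt\rho+h_i$, where $h_i^2=\sum_{a\text{ small}}U_{ia}^2$, and $|h|\le1/\rho$.

Take the diagonal of \eqref{eq:BB} and use $|\hat P_i|\le|l_i|$.
We obtain
\begin{equation}\label{eq:defect}
 \bigl||B_i|^2-n_i\bigr|\le z_i|l_i|+r_i,
\end{equation}
where
\[
 z_i=2|\Psi_i|+\omega_i/\sqrt\rho,\qquad r_i=|\Psi_i|^2+\omega_ih_i+\bigl||P_i|^2-|\hat P_i|^2\bigr| .
\]
By the preceding estimates and the choice of $\zeta$, both $\E|z|^2$ and $\E\sum_ir_i$ are $O(\vep^{18})$.

Rescale the rows of $B$ to the lengths $\sqrt{n_i}$, which exist by (c), and call the result $B'$.
Let $\kappa_i=|B_i'-B_i|=\bigl||B_i|-\sqrt{n_i}\bigr|$.
By \eqref{eq:defect},
\[
 \kappa_i^2\le\kappa_i\bigl(|B_i|+\sqrt{n_i}\bigr)\le z_i|B_i|+z_i|B_i-l_i|+r_i .
\]
If $\kappa_i>2z_i$, the term $z_i|B_i|$ is at most half of the middle expression.
In all cases, therefore,
\[
 \kappa_i^2\le4z_i^2+2z_i|B_i-l_i|+2r_i .
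\]
Summing over $i$ and using \eqref{eq:Bsize} gives $\E\|B'-B\|^2=O(\vep^7)$.
By \eqref{eq:rescale} and \eqref{eq:Bsize}, $\E\|B'B'^T-BB^T\|=O(\vep^2)$.

Return $L=[V_s\ B']$.
It has $k$ columns, and its squared row lengths are $n_i+\sum_{a\text{ strong}}q_{ia}$.
They form a point of $\cD$ by (c).
Together with \eqref{eq:almost}, the last estimate gives \eqref{eq:goal}, and the Theorem follows.\qed

\begin{remark}\label{rem:rational}
Suppose that $C$ and the inequalities defining $\cD$ are rational.
Let $\delta_-$ be the larger of $\|R\|$ and the distance from $\diag C$ to $\cD$.
If $\delta_-=0$, then $L^0$ is an exact solution.
Otherwise $\log(1/\delta_-)$ is at most polynomial in the length of the input, because $\delta_-$ is at least the modulus of a non-zero eigenvalue of $C$, or at least the distance from $\diag C$ to a rational half-space that excludes it.
A vertex $v$ of $\cD$ gives the feasible one-factor loadings $(\sqrt{v_i})$, so we may take $\delta_+=\|C\|+\sum_iv_i$.
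The running time is then $f(\vep)$ times a polynomial in the length of the input.
\end{remark}

\begin{remark}\label{rem:hard}
The standard reduction from the maximum cut problem excludes a running time polynomial in $1/\vep$.
Let $A$ be the adjacency matrix of a graph on $N$ vertices.
Then $C=I-A/N$ is a correlation matrix.
For $k=1$ the loadings form a sign vector $s$, and
\[
 \|C-ss^T\|^2=\text{const}-8\,\mathrm{cut}(s)/N\le4N^2 .
\]
With $\vep=1/(2N^3)$, any solution within the ratio $1+\vep$ is a maximum cut.
A randomized Turing machine reaching this ratio in time polynomial in $N$ and $1/\vep$ would thus imply $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

\end{document}
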